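# Easy as 0, 1, 2: Exact Regret Exponents Between Boltzmann Q-Learning and Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The ABCs algorithm decides, for each infostate–action pair, whether to back up values as in Boltzmann Q-learning (BQL) or as in counterfactual regret minimization (CFR). It chooses BQL at pairs that are *child stationary*. We ask what each such decision costs. Give the soft backup of CFR price 0, a corrected hard-max backup price 1, and the bootstrapped backup of BQL price 2, and let $W$ be the largest total price along a path. For every decision tree and every assignment of backups, we prove that the best worst-case regret over $N$ episodes, optimized over all schedules of learning rates and temperatures, is $N^{(W+1)/(W+2)}$ up to logarithmic factors. The lower bound holds even when every transition between the player's decisions is child stationary. We also give a small two-player zero-sum game in which ABCs, with a perfect stationarity oracle, almost surely fails to converge to equilibrium.

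## 1 Introduction

A value-based learner must decide what each decision reports to the one before it. BQL reports the largest stored Q-value. CFR reports the freshly sampled value of the current policy, which requires expanding more of the game tree.

D'Amico-Wong, Zhang, Lanctot and Parkes (2024) observed that these reports can be mixed within one table. Their algorithm, ABCs, bootstraps wherever the next transition does not change over the course of learning. Elsewhere it branches and applies a correction to the hard-max backup. This creates a family of algorithms between BQL and CFR, one for each placement of the backups, and it suggests a question: *how does the best achievable regret depend on that placement?*

We show that the answer depends on a single integer. Up to logarithmic factors, CFR's backup reaches average regret $\lambda$ in $\lambda^{-2}$ episodes. Each corrected hard-max backup on the most expensive path multiplies this number by $\lambda^{-1}$, and each bootstrapped backup multiplies it by $\lambda^{-2}$. The main work is the lower bound, which permits an arbitrary schedule at every infostate, tuned to the tree and the horizon.

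Child stationarity does not reduce these prices. A transition can be fixed while the value reported through it is out of date. We show that this also causes failure in self-play, contrary to the convergence theorem stated for ABCs.

### 1.1 Related Work

CFR and its externally sampled variant have regret $O(\sqrt N)$ (Zinkevich et al., 2007; Lanctot et al., 2009). Importance weighting attains the same exponent from single trajectories (Bai et al., 2022), so our lower bound is a property of the backups rather than of the feedback. Kash et al. (2020) combine local regret minimizers with Q-learning backups and prove guarantees when transitions are fixed. Known lower bounds for Q-learning, such as those of Even-Dar and Mansour (2003) and Li et al. (2024), concern stationary environments and particular families of learning rates. We know of no earlier lower bound with a depth-dependent regret exponent that holds for all schedules.

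Several of our tools are established ones. Separating timescales goes back to Borkar (1997) and was applied to Q-learning in games by Leslie and Collins (2005). Liu et al. (2024) make ancestors learn more slowly than descendants in a policy-gradient method. Our upper bound combines this idea with the CFR regret decomposition and the Hedge potential (Freund and Schapire, 1997), and its role here is to match the lower bound. Our opponents steer a learner through its stored averages, in the spirit of Braverman et al. (2018).

## 2 Preliminaries

### 2.1 Finite Extensive-Form Games

We consider finite games with perfect recall, terminal payoffs in $[-1,1]$, and no discounting. Fix one player. Let $C(s,a)$ be the set of her infostates that can come next after action $a$ at infostate $s$. These sets define her *decision tree* $\mathcal T$, which may have several roots. Every infostate has at most $A$ actions.

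In episode $n$, the other players choose their policies by any randomized rule based on the past, including the learner's table. Let $U_n(\pi)$ be the expected payoff of policy $\pi$ against these choices. If the learner's policies are $\pi_1,\pi_2,\dots$, her regret is
$$R_N=\max_\pi\sum_{n\le N}\big(U_n(\pi)-U_n(\pi_n)\big).$$
In two-player zero-sum self-play, the exploitability of the reach-weighted average policy is the sum of the two regrets divided by $N$.

### 2.2 Child Stationarity

A pair $(s,a)$ is *child stationary* for two distributions over joint policies if both induce the same law for the reward and the hidden state that follow $(s,a)$. ABCs compares the policies of the first and second halves of training. A pair that always gives zero reward and leads to the same history passes every such comparison.

## 3 Three Backups in One Algorithm

### 3.1 The Hybrid Learner

A *schedule* specifies learning rates $\alpha_s(m)\in(0,1]$ and temperatures $\tau_s(m)>0$ for every infostate $s$ and visit number $m$. The table $Q$ starts at zero. After $m-1$ visits to $s$, the policy there is $\operatorname{softmax}(Q(s,\cdot)/\tau_s(m))$. Write $V(s)=\max_aQ(s,a)$.

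Each episode consists of one traversal, beginning at the player's first sampled decision. On the $m$th visit to $s$, the learner tries every action $a$, samples play until the game ends or her next infostate $s'$ is reached, and updates
$$Q(s,a)\leftarrow Q(s,a)+\alpha_s(m)\big(z(s,a)-Q(s,a)\big).$$
If the game ended, the target $z(s,a)$ is the payoff. Otherwise it is determined by the backup assigned to $(s,a)$:

| Backup | Target $z(s,a)$ | Visit $s'$? | Price |
|---|---|---|---|
| Soft | $\sum_b\pi(b\mid s')\,z(s',b)$ | always | 0 |
| Hard | $V(s')+\big(V^+(s')-V(s')\big)/\alpha'$ | always | 1 |
| Bootstrapped | $V(s')$ | if $a=a_{\rm traj}$ | 2 |

Here $\pi$ and $V$ are taken at the start of the episode, $V^+(s')$ is the value after the visit to $s'$, and $\alpha'$ is the learning rate used in that visit. The action $a_{\rm traj}$ is drawn from $(1-\epsilon)\pi(s)+\epsilon\cdot\text{uniform}$ for a fixed $\epsilon\in(0,1]$. A hard target lies between the smallest and largest targets at $s'$, so all values stay in $[-1,1]$.

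With $\alpha_s(m)=1/m$, soft backups everywhere give external-sampling CFR with Hedge. Bootstrapped backups everywhere give the form of BQL that ABCs runs on stationary pairs.

### 3.2 Hard Backups vs. MAX-CFR

At nonstationary pairs, ABCs uses the MAX-CFR backup, which reports the target of the action that is greedy *after* the update. This equals our hard backup whenever the greedy action does not change.

We modify the remaining case because MAX-CFR itself has linear regret at all temperatures. Let a root offer a sure payoff of $1/2$ or a move to $s'$. Let the two actions at $s'$ pay $\pm x_n$, where $(x_n)=(\frac12,-1,1,-1,\dots)$. With learning rate $1/m$, the greedy action changes in every episode, and $s'$ reports $\frac12,1,1,\dots$. The root therefore moves to $s'$ with probability at least $1/2$. The policy at $s'$ earns at most $0$, so $R_N\ge N/4$.

### 3.3 Comparing the Backups

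Fix an infostate and index its quantities by visit number. Let $v_m=\langle\pi_m,z_m\rangle$ be its soft report, and put $\Phi_m=\tau_m\log\sum_ae^{Q_m(a)/\tau_m}$. Then $0\le\Phi_m-V_m\le\tau_m\log A$.

**Lemma 3.1.** *If $\alpha_m\le\tau_m^2$ and $0\le\tau_m-\tau_{m+1}\le\alpha_m\tau_m$, then*
$$v_m=V_m+\frac{\Phi_{m+1}-\Phi_m}{\alpha_m}+O(\tau_m).$$

*Proof.* At fixed temperature, $\Phi$ has gradient $\pi$, and its Hessian is the covariance matrix of $\pi$ divided by $\tau$. The update therefore changes it by $\alpha_m\langle\pi_m,z_m-Q_m\rangle$, with error at most $2\alpha_m^2/\tau_m\le2\alpha_m\tau_m$. The derivative of $\Phi$ in $\tau$ is the entropy of $\pi$, so the change of temperature contributes at most $\alpha_m\tau_m\log A$. Finally, $0\le V_m-\langle\pi_m,Q_m\rangle\le\tau_m\log A$. ∎

Consequently, the report $y_m$ sent to the parent pair satisfies
$$v_m-y_m=\frac{F_{m+1}-F_m}{\alpha_m}+O(\tau_m),\qquad F=\begin{cases}0&\text{soft},\\ \Phi-V&\text{hard},\\ \Phi&\text{bootstrapped}.\end{cases}\tag{1}$$
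The three choices of $F$ have sizes $0$, $O(\tau)$ and $O(1)$. These sizes produce the three prices.

## 4 Pricing the Backups

### 4.1 The Regret Exponent

Let $w(s)$ be the maximum of $\operatorname{price}(s,a)+w(s')$ over actions $a$ and successors $s'\in C(s,a)$, with $w(s)=0$ if $s$ has no successor. Put $W=\max_sw(s)$ and
$$R_N^*=\inf_{\text{schedules}}\ \sup_{\text{games, opponents}}\mathbb E[R_N].$$
The supremum ranges over finite games in which the player has decision tree $\mathcal T$. The schedule may depend on $N$.

**Theorem 4.1.** *Fix a decision tree with at least two actions at each infostate, an assignment of backups, and $\epsilon\in(0,1]$. There is a constant $C$ such that, for all large $N$,*
$$\frac{N^{(W+1)/(W+2)}}{(\log N)^C}\ \le\ R_N^*\ \le\ C\,N^{(W+1)/(W+2)}.$$
*The upper bound is attained by $\tau_s(m)=m^{-1/(W+2)}$ and $\alpha_s(m)=m^{-(w(s)+2)/(W+2)}$. Both bounds also hold if the successors of bootstrapped pairs are always visited.*

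For a player with $D$ decisions on her longest path, the three uniform assignments give:

| Backup used everywhere | Optimal regret, up to logarithms |
|---|---|
| Soft | $N^{1/2}$ |
| Hard | $N^{1-1/(D+1)}$ |
| Bootstrapped | $N^{1-1/(2D)}$ |

Thus branching alone does not improve the exponent. Correcting the hard max improves it, but the exponent still tends to one with depth.

**Why the prices add.** The proofs are in Appendices A and B; here is the intuition. Average regret $\lambda$ requires temperatures $\tau\lesssim\lambda$. A policy moves at speed about $\eta=\alpha/\tau$, and a last decision needs $\eta\lesssim\lambda$.

By (1), a child's report can remain wrong in one direction for $\ell$ visits, where $\ell\approx1/\eta_{\rm child}$ for a hard backup and $\ell\approx1/\alpha_{\rm child}\gtrsim1/(\lambda\eta_{\rm child})$ for a bootstrapped one. During that time, an opponent can move the parent's policy by about $\eta\ell$ toward the worse action. Hence the parent needs $\eta\lesssim\lambda/\ell$. At the root this forces $\alpha\lesssim\lambda^{W+2}$, while learning within $N$ episodes requires $\alpha\gtrsim1/N$.

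### 4.2 What Child Stationarity Guarantees

In the games used for the lower bound, every reachable pair that does not end the game has zero reward and a fixed successor history. A perfect oracle therefore selects the bootstrapped backup at all of them. Its verdicts on game-ending pairs do not affect the updates.

**Corollary 4.2.** *Suppose a perfect child-stationarity oracle chooses where the hybrid learner bootstraps. On a tree as in Theorem 4.1 with depth $D$, every schedule has worst-case expected regret at least $N^{1-1/(2D)}/(\log N)^C$ for large $N$.*

With the learning rates of ABCs itself, no adversary is needed. That algorithm uses rate $1/\mathrm{CNT}(s)$, where $\mathrm{CNT}(s)$ counts visits, and a policy proportional to $\exp(\eta_n\mathrm{CNT}(s)Q(s,a))$. Its analysis takes $\eta_n=1$.

**Theorem 4.3.** *There is a two-player zero-sum game with a unique Nash equilibrium such that, for every $\epsilon\in[0,1]$ and every sequence $(\eta_n)$ with $\inf_n\eta_n>0$, the average policy of ABCs in self-play with a perfect oracle almost surely does not converge to that equilibrium. This also holds with separate tables for stationary and nonstationary updates.*

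The proof is in Appendix C. The convergence argument of D'Amico-Wong et al. treats the play below a child-stationary pair as a self-contained game. In our example this step fails because the opponent's infostate also contains histories outside that part of the tree.

## 5 Conclusion

For hybrids of BQL and CFR, the optimal regret exponent is found by adding prices along a path. Testing a pair's own transition does not reveal whether bootstrapping there is cheap.

Our results have several limits. The bounds differ by logarithmic factors, and their constants can be exponential in depth. Theorem 4.1 concerns adversarial opponents, and we do not determine the optimal exponent in self-play. Our schedules depend on visit counts and, as in ABCs, use one learning rate for all actions at an infostate. Rates that depend on the action or on observed payoffs might do better.

## A Proof of the Upper Bound

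Put $\theta=1/(W+2)$, so that $\tau_m=m^{-\theta}$ and $\alpha_s(m)=\tau_m^{w(s)+2}$. We have $1/m\le\alpha_s(m)\le\tau_m^2$ and $\tau_m-\tau_{m+1}\le\tau_m/m$, so Lemma 3.1 applies. Also $\sum_{m\le N}\tau_m=O(N^{1-\theta})$. Constants depend only on $\mathcal T$ and $\epsilon$.

### A.1 Decomposing the Regret

For a policy, let $x(s)$ and $x(s,a)$ be the products of the player's own action probabilities on the paths to $s$ and through $(s,a)$. Write $x_n$ for those of $\pi_n$. Up to an additive constant, $U_n=\sum_{s,a}x(s,a)b_n(s,a)$. Here $b_n(s,a)$ sums the terminal payoffs whose last own pair is $(s,a)$, weighted by the reach probabilities of chance and the opponents.

Let $I_n(s)$ indicate a visit to $s$ in episode $n$. By perfect recall there is at most one. Let $p_n(s)$ be the product, over bootstrapped pairs on the path to $s$, of the probability of expanding that pair. It is bounded below by a positive constant. For a quantity $f$ computed on visiting $s$, write
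$$[f]_n=\mathbb E_n[I_n(s)f]/p_n(s),$$
where $\mathbb E_n$ conditions on the past and the current policies. With $y(s')$ denoting the report of $s'$,
$$[z(s,a)]_n=b_n(s,a)+\sum_{s'\in C(s,a)}[y(s')]_n.$$
For soft and hard pairs, this holds because the sampled successor is always visited and $p_n(s')=p_n(s)$. For bootstrapped pairs, $y(s')$ is known before the episode, and the sampled successor is visited with probability $p_n(s')/p_n(s)$.

Substituting for $b_n$ gives
$$\sum_{s,a}x(s,a)b_n(s,a)=\sum_{s,a}x(s,a)[z(s,a)-v(s)]_n+\sum_{s\text{ nonroot}}x(s)[v(s)-y(s)]_n+\sum_{s\text{ root}}[v(s)]_n.$$
The first sum on the right vanishes for $x=x_n$. Hence
$$R_N\le\sum_{s,a}\Big(\sum_n[z(s,a)-v(s)]_n\Big)^++\sum_{s\text{ nonroot}}\Big(\Big|\sum_n[v(s)-y(s)]_n\Big|+\Big|\sum_nx_n(s)[v(s)-y(s)]_n\Big|\Big).$$

Removing the conditional expectations changes each inner sum by a martingale with bounded increments, at an expected cost of $O(\sqrt N)$. It therefore suffices to prove two pathwise bounds over the visits $m=1,\dots,M$ to each $s$:
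$$\sum_m\omega_m(z_m(a)-v_m)\le O(N^{1-\theta})\quad\text{for }\omega=1/p,\tag{2}$$
$$\Big|\sum_m\omega_m(v_m-y_m)\Big|=O(N^{1-\theta})\quad\text{for }\omega\in\{1/p,\ x/p\}.\tag{3}$$
Here $\omega_m$ is evaluated in the episode of visit $m$.

### A.2 Summation by Parts

**Lemma A.1.** *Let $w(s)<W$ and $q\in\{1,2\}$. Suppose $\omega$ is a bounded Lipschitz function of the policies at those ancestors $\tilde s$ of $s$ with $w(\tilde s)\ge w(s)+q$, and suppose $F_m=O(\tau_m^{2-q})$. Then*
$$\sum_{m\le M}\omega_m\frac{F_{m+1}-F_m}{\alpha_s(m)}=O(N^{1-\theta}).$$

*Proof.* Since $1/\alpha_s(m)$ is increasing, summation by parts bounds the absolute value by a constant times
$$\frac1{\alpha_s(M)}+\sum_{m<M}|\omega_{m+1}-\omega_m|\,\tau_m^{-(w(s)+q)}.$$
The first term is at most $N^{1-\theta}$. Visit $m'$ to a relevant ancestor changes its logits $Q/\tau$ by at most
$$\frac{2\alpha_{\tilde s}(m')}{\tau_{m'}}+\frac1{m'\tau_{m'}}\le3\tau_{m'}^{w(s)+q+1}.$$
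Every visit to $s$ accompanies a visit to $\tilde s$. Thus an ancestor visit contributing to $\omega_{m+1}-\omega_m$ has $m'\ge m$, and it adds $O(\tau_{m'})$ to the sum. Summing over ancestors and $m'\le N$ proves the lemma. ∎

To obtain (3), use (1) and Lemma A.1, with $q$ equal to the price of the pair leading to $s$. For a soft pair the sum is zero.

For (2), put $F_m=Q_m(a)-\Phi_m\le0$. Lemma 3.1 gives
$$z_m(a)-v_m=F_m+\frac{F_{m+1}-F_m}{\alpha_s(m)}+O(\tau_m).$$
If $w(s)<W$, discard the term $F_m$ and apply Lemma A.1 with $q=2$. This is permitted because $p$ depends only on ancestors at which the path is bootstrapped.

If $w(s)=W$, all pairs above $s$ are soft, so $\omega=1$ and $\alpha_s(m)=1/m$. The first two terms then sum to $MF_{M+1}\le0$.

If all successors are always visited, the same proof applies with $p=1$. ∎

## B Proof of the Lower Bound

We construct a series of opponents. Each forces a restriction on any schedule with small regret, and the restrictions are incompatible. Throughout, $N$ is large, and $c>0$ denotes constants depending only on $\mathcal T$ and $\epsilon$.

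### B.1 The Games

Take a path $s_0,\dots,s_k$ from a root with total price $W$. Call the actions on this path *go* and all other actions at these infostates *stop*. At $s_k$, designate any one action as go.

The opponent always routes play along the path. Go at $s_k$ ends the game with payoff $0$. Every stop at $s_i$ ends it with a payoff $r_i$ chosen before the episode. Each opponent below uses finitely many payoffs over $N$ episodes, so it can be realized in a finite game.

Scaling payoffs and temperatures together only scales the regret. We may therefore allow $|r_i|\le K_i:=11\cdot3^{k-i}$. The target $y_i$ that go would receive at $s_i$ is determined by the table, the visit counts and the deeper payoffs. We have $y_k=0$ and $|y_i|\le K_{i+1}$ for $i<k$.

**Normalization.** At a given infostate, define
$$\mu_m=1-\prod_{l\le m}(1-\alpha(l)),\qquad\beta_m=\frac{\alpha(m)}{\mu_m},\qquad t_m=\frac{\tau(m)}{\mu_{m-1}}.$$
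Thus $\beta_1=1$ and $t_1=\infty$. Before visit $m$, let $G=(Q(\text{go})-Q(\text{stop}))/\mu_{m-1}$, with $G=0$ initially. A visit with $r_i=y_i-u$ performs the update
$$G\leftarrow G+\beta_m(u-G).$$
If $s_i$ has $A_i$ actions, then $\pi(\text{go})=1/A_i+f(G/t_m)$, where
$$f(x)=\frac1{1+(A_i-1)e^{-x}}-\frac1{A_i}.$$
This function has the sign of $x$ and satisfies $c\min(|x|,1)\le|f(x)|\le1$.

**Tests.** Each opponent tests one infostate $s_j$, where it chooses $u\in[-1,1]$. It may also use a *decoy* $s_d$, the successor of the first positively priced pair from $s_j$ onward. Payoffs below the decoy, or below $s_j$ if there is no decoy, are zero.

Every remaining $s_i$ is *passive*, with
$$r_i=y_i-2K_{i+1}\in[-K_i,-K_{i+1}].$$
Stopping at a passive infostate is no better than any outcome of continuing. Its policy depends only on its visit count and chooses go with probability at least $1/A$. Hence the episodes in which $s_j$ is visited are independent of the opponent's randomization. With probability at least $1/2$, there are at least $M=\lfloor N/(2A^k)\rfloor$ such episodes.

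**Regret in a test.** With a decoy, let $v\in[-11,11]$ be an upper bound on the true value of $s_d$ under the current policy. Let $v^*$ be the value there of some fixed policy. Put
$$\kappa=\prod_{j<i<d}\pi(\text{go}\mid s_i)\ge\kappa_0:=A^{-k},\qquad g=u+\kappa(v-y_{d-1}).$$
The intervening backups are soft, so $r_j+g$ is what go at $s_j$ would be worth if $s_d$ were worth $v$. Therefore $r_j+g\le v$, and the learner earns at most $r_j+\pi(\text{go}\mid s_j)g$.

Compare her with the policy that reaches $s_j$, goes with probability $1/A_j$, and then continues to $s_d$ and earns $v^*$. This gives
$$R_N\ge\sum_{n\le N}\Big(-g\,f(G/t)+\frac{v^*-v}{A_j}\Big),\tag{4}$$
where $G$ and $t$ are the current values at $s_j$. Without a decoy, (4) holds with $g=u$ and $v=v^*=0$.

The *index* of an episode at an infostate is the number of the next visit to that infostate. Unless stated otherwise, indices refer to $s_j$.

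### B.2 Two Restrictions at Every Infostate

Put $\theta=1/(W+2)$ and $\lambda=1/\lceil N^\theta\rceil$. Suppose the lower bound fails for every $C$. Then, along a sequence of horizons, there are schedules whose worst-case expected regret is at most $\lambda N/\Lambda^2$, where $\Lambda\le N^\theta$ grows faster than every power of $\log N$.

Set $\delta=\lambda/\Lambda$. Call a quantity *negligible* if it is at most $N(\log N)^{O(1)}/\Lambda$. "Almost all $m$" means all but negligibly many $m\le M$.

**Lemma B.1.** *At each $s_j$, almost all $m$ satisfy $t_m\le\delta$ and $\beta_m>1/(N\Lambda)$.*

*Proof.* Use no decoy and compare with always stopping at $s_j$. Each episode then contributes at least $-u\,\pi(\text{go})$ to the regret.

First take $u=-\delta$ throughout, so that $G\in\{0,-\delta\}$. Every visit with $t_m>\delta$ contributes at least $\delta/(3A)$, and no contribution is negative. There are therefore $O(N/\Lambda)$ such indices $m\le M$.

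Next let $S=\{m\le M:\beta_m\le1/(N\Lambda)\}$. Take $u=-1$ at indices in $S$ and $u=2/\Lambda$ elsewhere. After the first visit, $G$ is an average of past values of $u$ with total weight at most $1/\Lambda$ on $S$. Thus $G\ge0$ always, and the expected regret is at least $|S|/(2A)-2N/\Lambda$. Hence $|S|=O(N/\Lambda)$. ∎

### B.3 Each Backup Slows Its Ancestors

Let $w_j$ be the total price on the path from $s_j$ to $s_k$.

**Lemma B.2.** *At each $s_j$, almost all $m$ satisfy $\beta_m/t_m\le\lambda^{w_j+1}$.*

*Proof.* We induct from $j=k$ to $j=0$. Put $\ell=\lambda^{-w_j}$. This is an integer of size $O(N^{1-2\theta})$, so it is negligible.

By Lemma B.1, almost all $\beta_m$ lie in $O(\log N)$ dyadic intervals. It therefore suffices to show, uniformly in $\beta$, that
$$S=\{m\le M:\ \beta\le\beta_m\le2\beta,\quad t_m\le\min(\delta,\,2\beta\ell/\lambda)\}$$
has negligible size. Set $h=\min(\delta,\kappa_0\beta\ell/64)$. At an index in $S$, two facts hold:

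- **(a)** If $|G|\ge h/2$, then $|f(G/t_m)|\ge c\lambda$.
- **(b)** If $|G|\le h$, the opponent can move $G$ by any amount up to $2h/\ell$ in either direction, using $|u|\le\kappa_0/16$.

In each case below we prove
$$\mathbb E[R_N]\ge c\lambda\,(|S|-\text{negligible})-O(\delta N).\tag{5}$$
Together with the assumed regret bound, this makes $|S|$ negligible.

**Case 1: $w_j=0$.** Use no decoy. At indices in $S$, take $u=-1$ if $G\ge0$ and $u=1$ otherwise. The corresponding terms of (4) are nonnegative. At other indices, let $u$ be $G$ clipped to $[-\delta,\delta]$. Those terms are at least $-\delta$, and those visits preserve $\min(|G|,\delta)$.

A visit in $S$ moves $G$ by at least $\beta\ge2h$. Thus at least one of any two consecutive visits in $S$ begins with $|G|\ge h$. Fact (a) gives (5).

**Case 2: the first positively priced pair is hard.** The decoy is visited exactly when $s_j$ is. Mark its parameters with primes. Apply the induction hypothesis and Lemma B.1 to the decoy, discard negligibly many indices, and split $S$ into $O(\log N)$ further classes. We may then assume that, for some $\beta'$ and all $m\in S$,
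$$\beta'\le\beta'_m\le2\beta',\qquad\beta'\ell\le t'_m\le\delta.$$

Let $H=Q(s_d,\text{stop})/\mu'_{m-1}$, which is updated by $H\leftarrow H+\beta'_m(r_d-H)$. The opponent draws a phase $\psi$ uniformly from the cycle $\mathbb Z_{2\ell}$ and advances it by one at each visit in $S$. It maintains
$$H=-\beta'\operatorname{dist}(\psi,0),\qquad G=\pm\frac{2h}{\ell}\operatorname{dist}(\psi,\{0,\ell\}),$$
with the plus sign for $0\le\psi<\ell$ and the minus sign otherwise. The first visit installs these values because $\beta_1=\beta_1'=1$. Later visits outside $S$ preserve them by taking $r_d=H$ and $u=G$. Visits in $S$ use (b) and $r_d=H\mp\beta'/\beta'_m$.

Since $H\le0$ and $Q(s_d,\text{go})=0$, the hard backup always reports $y_{d-1}=0$. However, the decoy stops with a probability $\sigma_m(H)$ that is increasing in $H$. For $m\in S$, this probability is at least $1/(1+e)$. Take $v=r_d\sigma_m(H)$ and $v^*=0$, the value of go.

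At indices outside $S$, each term of (4) is at least $-O(\delta)$. At indices in $S$, we have $|v|\ge1/8$ and $vG\le0$. By (b), it follows that $|g|\ge\kappa_0/16$ and $gG\le0$.

Conditional on the visit times, $\psi$ is uniform. Hence $|G|\ge h/2$ with probability at least $1/3$, and (a) gives $\mathbb E[-gf(G/t_m)]\ge c\lambda$. Also, writing $\Delta H$ for the change at the next visit,
$$\mathbb E[v]=\mathbb E[H\sigma_m(H)]+\mathbb E[\Delta H\,\sigma_m(H)]/\beta'_m\le0.$$
The first term is nonpositive because $H\le0$. For the second, the cycle crosses each interval between adjacent values of $H$ once upward and once downward, and the upward crossing starts at the smaller value of $\sigma_m$. This proves (5).

**Case 3: the first positively priced pair is bootstrapped.** By induction and Lemma B.1, almost all decoy indices satisfy
$$\alpha_{s_d}(m)\le\beta'_m\le\lambda^{w_d+1}\delta\le1/\ell.$$
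Call the other decoy indices *fast*. Call an episode *active* if its index at $s_j$ lies in $S$ and its index at $s_d$ is not fast. The decoy's index never exceeds that of $s_j$, and each visit to $s_j$ visits the decoy with conditional probability at least $\epsilon/A$. So the expected number of inactive visits in $S$ is negligible.

Write $Y=Q(s_d,\text{stop})$ and choose $r_d=Y+\phi$. We will keep $0\le r_d\le11$. Then $y_{d-1}=Y$, and taking $v=v^*=r_d$ gives $g=u+\kappa\phi$.

In inactive episodes, take $\phi=0$ and $u=G$. This preserves $Y$ and $G$, and the term of (4) is at least $-\delta$.

In active episodes, take $\phi=1$ if $G\le0$ and $\phi=-1$ otherwise. Choose $u$ by alternating between two phases, starting with the first:

1. Move $G$ toward $-h$ and hold it there, until $Y\ge8$.
2. Move $G$ toward $h$ and hold it there, until $Y\le4$.

Each move has the largest size allowed by (b), so $G$ reaches its goal within $\ell$ active visits. An active visit changes $Y$ by at most $1/\ell$, in the direction of $\phi$. During the initial phase $\phi=1$ throughout, and afterward $2\le Y\le10$. Thus $0\le r_d\le11$, as required.

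Every completed phase contains at least $4\ell$ active visits. Consequently, if there are $L$ active visits in total, at least $3L/4-\ell$ of them begin with $|G|=h$. In every active episode, $gG\le0$ and $|g|\ge\kappa_0/2$. Fact (a) gives (5). ∎

At $s_0$, Lemmas B.1 and B.2 show that almost all $m$ satisfy
$$\frac1{N\Lambda}<\beta_m\le\lambda^{W+1}\delta=\frac{\lambda^{W+2}}\Lambda\le\frac1{N\Lambda}.$$
Since $M=\Theta(N)$ is not negligible, this is a contradiction. Every step also applies when all successors are visited, which completes the proof of Theorem 4.1. ∎

## C Nonconvergence of ABCs

### C.1 The Game

Chance chooses Left or Right with equal probability. After Left, Player 1 chooses go or stop at an infostate $s$. Go leads to an infostate $s'$ at which she has a single action. In all cases, Player 2 then chooses $b\in\{-1,1\}$ without observing anything. Player 1 receives
$$3b\ \text{ after go},\qquad b\ \text{ after stop},\qquad-2b\ \text{ after Right}.$$
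Rescaling these payoffs into $[-1,1]$ only rescales $\eta_n$. The expected payoff is $(\pi(\text{go})-\frac12)\mathbb E[b]$, so uniform play is the unique equilibrium.

The pair $(s,\text{go})$ is child stationary and is bootstrapped. All other pairs end the game, so their verdicts do not matter when there is one table.

Let $X_n$ be Player 1's Q-value gap in favor of go, and let $Y_n$ be Player 2's gap in favor of $b=-1$, each multiplied by its visit count. Put
$$V_n=V(s'),\qquad\xi_n=\tanh(\eta_nX_n/2),\qquad\zeta_n=\tanh(\eta_nY_n/2).$$
Then $\xi_n=2\pi_n(\text{go})-1$ and $\zeta_n=-\mathbb E_n[b]$.

Player 1's traversal adds $V_n-b$ to $X$ after Left, where $b$ is the action sampled after stop, and adds nothing after Right. Player 2's independent traversal adds $6$, $2$ or $-4$ to $Y$ after go, stop or Right, respectively. Therefore
$$\mathbb E_n[\Delta X]=(V_n+\zeta_n)/2,\qquad\mathbb E_n[\Delta Y]=\xi_n.\tag{6}$$
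While the stored value $V_n$ is small, $X$ and $Y$ reinforce each other.

### C.2 Proof of Theorem 4.3 with One Table

Let $E$ be the event that the running averages of $\xi_n$ and $\zeta_n$ both tend to zero. We show that $\Pr(E)=0$.

**Consequences of convergence.** By the martingale strong law, almost surely on $E$,
$$Y_n=o(n),\qquad X_n=\tfrac12\sum_{l<n}V_l+o(n),\qquad\mathrm{CNT}(s')/n\to\tfrac14.$$
In particular, $|V_{n+1}-V_n|\le6/(\mathrm{CNT}(s')+1)=O(1/n)$.

It follows that $V_n\to0$. Otherwise $V$ would keep one sign and stay bounded away from zero on infinitely many windows $[n,(1+c)n]$. Throughout either the first or the last third of each such window, $X$ would then keep one sign and have magnitude $\Omega(n)$. This contradicts the convergence of the average of $\xi_n$ to zero.

Also $|Y_n|\le6$ infinitely often. Otherwise $Y$ would eventually keep one sign, with $\zeta_n$ bounded away from zero.

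Call $n$ *ready* if $|Y_n|\le6$, $|V_n|\le1/8$ and $\mathrm{CNT}(s')\ge n/5$. We have shown that, almost surely on $E$, infinitely many $n$ are ready.

**Escape from a ready time.** For $\lfloor n/240\rfloor$ episodes after a ready time $n$, we have $|V|\le1/4$. Choose $B$ such that $\tanh(\eta_lB/2)\ge1/2$ for all $l$. During this window, (6) shows that both drifts are at least $1/8$ when $X,Y\ge B$, and at most $-1/8$ when $X,Y\le-B$.

The increments are bounded. Azuma's inequality and a union bound over time therefore give a constant $B'>B$ with the following property. Starting from $X,Y\ge B'$, with probability at least $1/2$ both coordinates are at least $B+l/16$ after $l$ further episodes, for all $l$ in the rest of the window. The mirrored statement holds from $X,Y\le-B'$.

One of these starting regions is reached in boundedly many episodes, with probability bounded below:

- If $X_n\ge0$, take one episode in which Player 1's traversal draws Right and Player 2's draws go. This makes $Y\ge0$. Then take episodes in which the first traversal draws Left with $b=-1$ after stop, and the second draws go.
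- If $X_n<0$, take two episodes in which both traversals draw Right. This makes $Y<0$. Then take episodes in which the first draws Left with $b=1$ after stop, and the second draws Right.

Each listed episode has conditional probability at least $1/16$. Each of the later episodes moves both coordinates outward by at least $3/4$.

Hence, at every large ready $n$, there is conditional probability at least some $c>0$ that $|Y_m|\ge m/5000$ for $m=n+\lfloor n/240\rfloor$. For each $n_0$, apply Lévy's zero–one law to the event that this inequality holds for some $m\ge n_0$. Almost surely, infinitely many ready times force the inequality to hold infinitely often. This contradicts $Y_n=o(n)$, so $\Pr(E)=0$.

### C.3 Separate Tables

The argument of C.2 works from any starting table and counts. By a countable union over starting times, it therefore also excludes convergence with separate tables on the event that all verdicts are eventually constant.

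To ensure this event, let each player also choose a fee $f_i\in\{0,1\}$. Player 2 chooses $(b,f_2)$. Player 1 chooses $f_1$ after Right, unobserved. Her payoff after Right becomes $-2b+f_2-f_1$, and the other payoffs are unchanged. The equilibrium remains unique and has no fees.

The oracle gives a common verdict on Player 2's four actions, and likewise on Player 1's two fee actions. Player 2's tables are thus additive in $b$ and $f_2$, so her softmax policy factorizes. With one table, or with constant verdicts, $X$ and $Y$ evolve exactly as before.

In either table, the count-weighted gap against paying a fee never decreases, and it increases by one whenever that table is updated after Right. Right has probability $1/2$ in every traversal. Hence $\sum_n\pi_n(f_i=1)<\infty$ almost surely, and the first term of this sum is $1/2$.

The average fee probability over the first half of training therefore eventually exceeds that over the second half. Terminal histories record the fees, so from some time onward the oracle rejects every game-ending pair. It always accepts $(s,\text{go})$. All verdicts are eventually constant, and Theorem 4.3 follows. ∎
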